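\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KK}{\mathbb K}
\newcommand{\Sk}{\mathbb S}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\FF}{\mathbb F}
\newcommand{\cX}{\mathcal X}
\newcommand{\HK}{\mathcal H_K}
\newcommand{\bg}{\boldsymbol\gamma}
\newcommand{\by}{\mathbf y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ntr}{\overline{\operatorname{tr}}}

\title{Scalar coefficients of a partially functional linear model from one sketch: Minimax rates and the minimal sketch dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
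To fit the partially functional linear model (PFLM), Lv, He and Wang replace the $n\times n$ kernel matrix by a sketch with $m$ rows. This paper determines how accurately a $p_0$-sparse vector of $p$ scalar coefficients can be estimated from the responses, the scalar covariates and one such sketch. The design distribution is unknown and satisfies their conditions, with large enough constants and with eigenvalues of order $\ell^{-2r}$. The minimax Euclidean error is of order $\sqrt{p_0}\,\rho$, where
\[
\rho=\sqrt{\log(2p)/n}+m^{-2r}(\log m)^{-2},
\]
provided that $m\le n$ is large, $\log(2p)\le\sqrt m$, $p\ge4p_0^2$ and $p_0\rho$ is small. A Gaussian sketch with a polynomial bias correction attains this rate. The lower bound covers every estimator and every sketch matrix chosen in one step, even with the help of the responses and the scalar covariates. Sketched penalized least squares, with a data-independent sketch and ridge parameter, misses the logarithmic factor already for one scalar covariate.
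\end{abstract}

\section{Introduction}

The PFLM relates a response $Y$ to a centered random curve $X$ on an interval $\mathcal T$ and a vector $\bZ\in\R^p$ through
\begin{equation}\label{model}
Y=\langle X,f^*\rangle_{\mathcal L_2}+\bZ^T\bg^*+\varepsilon .
\end{equation}
The noise $\varepsilon\sim N(0,1)$ is independent of $(X,\bZ)$. The slope $f^*$ belongs to a reproducing kernel Hilbert space $\HK$, and $\bg^*$ has at most $p_0$ nonzero entries. From $n$ independent observations, \citet{LHW} estimate $\bg^*$ at the rate $\sqrt{p_0\log(2p)/n}$, the rate of the Lasso when no curve is present.

Their estimator needs an $n\times n$ kernel matrix $\KK^c$. For computation they keep only a sketch $\Sk\KK^c$, with $\Sk\in\R^{m\times n}$. Following \citet{YPW}, they take $m$ proportional to the statistical dimension, which is of order $n^{1/(2r+1)}$ for eigenvalues of order $\ell^{-2r}$. This rule comes from the problem of predicting with a kernel estimator. It leaves open how much the sketch reveals about $\bg^*$, and how far $m$ can be reduced before the rate for $\bg^*$ is lost.

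We answer both questions, allowing arbitrary processing of the sketch. Throughout,
\begin{equation}\label{rho}
\rho=\sqrt{\frac{\log(2p)}{n}}+\frac{1}{m^{2r}\log^2m}.
\end{equation}

\subsection{Our Contributions}

We work under Conditions A--D of \citet{LHW}, with an unknown design distribution and with $m$ larger than a constant. The lower bounds require the constants in these conditions to be large enough.

The first contribution is an estimator, computed from a Gaussian sketch, with error $O(\sqrt{p_0}\,\rho)$ when $\log(2p)\le\sqrt m$ and $p_0\rho$ is small (Theorem \ref{upper}). Half of the sketch removes the leading part of the functional effect. The other half estimates the confounding caused by the remainder. Sketched penalized least squares has no such second step. With a data-independent sketch and ridge parameter, its worst-case error is at least of order $m^{-2r}$ when $p=1$ and $m$ is below a small multiple of $n^{1/(4r)}$ (Theorem \ref{pls}).

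The second and main contribution is a matching lower bound. If $p_0\le m^{2r}\log^2m$, every procedure based on one sketch has worst-case error at least of order $\sqrt{p_0}\,m^{-2r}/\log^2m$ (Theorem \ref{lower}). The proof hides the sign of $\bg^*$ in a chain of about $\log m$ features, which is mixed with only $O(m)$ other features. An exact integration by parts identity shows that the sketch cannot follow the chain.

Together these results identify the minimal sketch dimension. Suppose that $\log(2p)\le n^{1/(8r+2)}$ and $p_0=o(\sqrt{n/\log(2p)})$. Then the rate of \citet{LHW} for $\bg^*$ can be attained from one sketch if and only if
\[
m\gtrsim\big(n/\log(2p)\big)^{1/(4r)}(\log n)^{-1/r}
\]
(Corollary \ref{dim}).

\subsection{Related Work}

Sketched kernel regression was analyzed by \citet{YPW}. \citet{LSC} give lower bounds on the projection dimension for sketched kernel ridge regression and the associated test. \citet{EW} give sharp bounds for sketched least squares and low-rank approximation. These lower bounds concern specified ways of using a sketch. Ours must allow all estimators, because the standard one turns out to be suboptimal.

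The order $m^{-2r}$ is the familiar product of two approximation errors in series estimation of partially linear models \citep{DN}, and we do not claim it as new. Logarithmic gains from unbiased estimation of a polynomial approximation go back to \citet{LNS}. The closest use of this idea is by \citet{KV}, who estimate explained variance when the covariance is unknown. Related cycle statistics for sketches appear in \citet{LNW}. More recently, \citet{LS} cancel leading bias terms in sketched ridge regression by aggregating plug-in estimators, and \citet{Lu} studies optimal estimation of linear functionals in regression with dimension proportional to the sample size. The complex weights that we use for unbiased estimation are known in approximation theory \citep{Dan}.

For the lower bound, the reduction to Gram matrices by rotation invariance follows \citet{Chewi}; see also \citet{DEM}. Their moment matching arguments take the matrix dimension polynomially larger than the number of products. Here the dimension must be $O(m)$, since enlarging it by a factor $a$ weakens the bound by $a^{2r}$. Our chain is a variant of the tridiagonal example in convex optimization \citep{Nes}. The use of Gaussian interpolation followed by repeated integration by parts is similar in spirit to \citet{BS}.

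\subsection{Paper Organization}

Section \ref{sec2} defines sketching procedures and our estimator. Section \ref{sec3} states the upper and lower bounds, and Section \ref{sec4} derives the sketch dimension. Section \ref{sec5} concludes. The theorems are proved in Appendix A, and the lemmas they use are in Appendix B.

\section{Problem Statement and Proposed Method}\label{sec2}

\subsection{Notation}

We write $\|\cdot\|$ for Hilbert space norms and operator norms, and $\|\cdot\|_F$ for the Hilbert--Schmidt norm. The relations $\lesssim$, $\gtrsim$ and $\asymp$ hide constants that do not depend on $n,m,p,p_0$. The response vector is $\by\in\R^n$ and the scalar design matrix is $\ZZ\in\R^{n\times p}$.

\subsection{Kernel Method}

Let $L_K$ be the integral operator of the Mercer kernel $K$, and put $B=L_KX\in\HK$. Then $\langle X,f\rangle_{\mathcal L_2}=\langle B,f\rangle_K$ for $f\in\HK$. Let $s_1\ge s_2\ge\cdots$ be the nonzero eigenvalues of $T=\E[B\otimes B]$. They are also the nonzero eigenvalues of the kernel $K^{1/2}C_XK^{1/2}$, where $C_X$ is the covariance function of $X$. The kernel matrix is $\KK^c=(\langle B_i,B_j\rangle_K)_{i,j\le n}$. With
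\[
\cX:\HK\to\R^n,\qquad(\cX f)_i=n^{-1/2}\langle B_i,f\rangle_K,
\]
its normalized form is $\KK:=\KK^c/n=\cX\cX^*$.

\subsection{Randomized Sketches and Bias-Corrected Estimation}\label{est}

A \emph{one-shot procedure with $m$ rows} chooses $\Sk\in\R^{m\times n}$ as a function of $(\by,\ZZ)$ and an independent random seed. It receives $\Sk\KK^c$ and returns an arbitrary measurable function $\widehat\bg$ of these quantities. It has no other access to the curves. An example is the estimator of \citet{LHW}, which minimizes
\begin{equation}\label{sketched}
\frac1n\|\by-\KK^c\Sk^T\boldsymbol\alpha-\ZZ\bg\|^2+\mu^2\boldsymbol\alpha^T\Sk\KK^c\Sk^T\boldsymbol\alpha+\lambda\|\bg\|_1
\end{equation}
over $\boldsymbol\alpha\in\R^m$ and $\bg\in\R^p$, with a Gaussian, randomized orthogonal or subsampling matrix $\Sk$.

Our estimator uses a matrix $\Sk$ with independent $N(0,1)$ entries. Its parameters are $\eta,\lambda>0$ and an integer $k\ge2$. Put $\sigma^2=k^2\eta$.

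\medskip\noindent\emph{Step 1: deflation.} Let $\Sk_0$ consist of the first $2\lfloor m/4\rfloor$ rows of $\Sk$, and define
\[
\KK_0=\KK\Sk_0^T(\Sk_0\KK\Sk_0^T)^+\Sk_0\KK,\qquad \KK_1=\KK-\KK_0,\qquad Q=\eta(\KK_0+\eta I)^{-1}.
\]

\noindent\emph{Step 2: a polynomial filter.} Let $q_0$ be the Fej\'er polynomial of degree $k-1$, defined by $q_0(\sin^2\phi)=\sin^2(k\phi)/(k^2\sin^2\phi)$. Since $q_0(0)=1$, we can write
\[
\psi(t):=\frac{(1-q_0(t))^2}{t}=\sum_{j=1}^{2k-3}\psi_jt^j .
\]
The matrix
\begin{equation}\label{M}
M=Q-\sum_{j\ge1}\psi_j\sigma^{-2j-2}\,Q(\KK_1Q)^j\KK_1Q
\end{equation}
nearly removes the functional effect (Lemma \ref{filter}), but it cannot be computed from the sketch.

\medskip\noindent\emph{Step 3: an unbiased version of $M$.} Put $d=4k$ and $b=\lfloor m/(2d)\rfloor$. From the unused rows of $\Sk$, form disjoint blocks $G_1,\dots,G_d\in\R^{b\times n}$. Define complex numbers $\omega_i$ by
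\begin{equation}\label{omega}
\sum_{l=0}^d\frac{t^l}{l!}=\prod_{i=1}^d(1+\omega_it).
\end{equation}
Set $\widehat I=b^{-1}\sum_i\omega_iG_i^TG_i$ and $\widehat Q=\widehat I-\widehat I(I-Q)\widehat I$, and let
\begin{equation}\label{Mhat}
\widehat M=Q-\operatorname{Re}\sum_{j\ge1}\psi_j\sigma^{-2j-2}\,Q(\KK_1\widehat Q)^j\KK_1Q .
\end{equation}
The matrix $\widehat Q$ has the form $\Sk^T\Theta\Sk$ with $\Theta$ known, and every factor $\KK_1$ in \eqref{Mhat} is adjacent to a factor $\widehat Q$. As $\Sk\KK_1=\Sk\KK-\Sk\KK_0$ is known, $\widehat M$ can be computed from the sketch.

\medskip\noindent\emph{Step 4: sparse estimation.} Return the Dantzig selector \citep{CT}
\begin{equation}\label{ds}
\widehat\bg\in\arg\min\Big\{\|\bg\|_1:\ \big\|n^{-1}\ZZ^T\widehat M(\by-\ZZ\bg)\big\|_\infty\le\lambda\Big\},
\end{equation}
or zero if the constraint is infeasible.

\section{Main Results: Minimax Rates}\label{sec3}

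\subsection{Upper Bounds}

Let $h_j\in\HK$ minimize $\E(Z_j-\langle X,h\rangle_{\mathcal L_2})^2$. Put $\Pi_j=\langle X,h_j\rangle_{\mathcal L_2}$ and $\widetilde Z_j=Z_j-\Pi_j$, and collect these in vectors $\Pi$ and $\widetilde\bZ$. We state the four conditions of \citet{LHW} with a single constant $\Lambda\ge1$ and a fixed $r>1/2$.

\medskip
\noindent\textbf{Condition A.} $\E[\widetilde\bZ\widetilde\bZ^T]\succeq\Lambda^{-1}I$ and $\E[\Pi\Pi^T]\preceq\Lambda I$.

\noindent\textbf{Condition B.} For each $j$, $h_j$ exists, $\|h_j\|_K\le\Lambda$, and $|Z_j|,|\Pi_j|\le\Lambda$ almost surely.

\noindent\textbf{Condition C.} $\E\exp(\|B\|_K^2/\Lambda^2)\le2$.

\noindent\textbf{Condition D.} $\Lambda^{-1}\ell^{-2r}\le s_\ell\le\Lambda\ell^{-2r}$ for all $\ell\ge1$.
\medskip

Condition C is equivalent, up to constants, to their sub-Gaussian tail bound. Let $\mathcal P$ be the class of distributions \eqref{model} that satisfy Conditions A--D and have $\|f^*\|_K\le1$ and $\|\bg^*\|_0\le p_0$.

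\begin{thm}\label{upper}
Fix $\delta\in(0,1)$. There are an absolute constant $c_0>0$ and constants $m_0,c,C>0$, depending only on $(r,\Lambda,\delta)$, with the following property. Suppose that
\[
m_0\le m\le n,\qquad\log(2p)\le\sqrt m,\qquad p_0\rho\le c .
\]
Take $k=\lfloor c_0\log m\rfloor$, $\eta=C\rho$ and $\lambda=41\Lambda^2\eta$. Then for every distribution in $\mathcal P$, with probability at least $1-\delta$, the estimator \eqref{ds} satisfies
\[
\|\widehat\bg-\bg^*\|\le8\Lambda\sqrt{p_0}\,\lambda\asymp\sqrt{p_0}\Big(\sqrt{\frac{\log(2p)}n}+\frac1{m^{2r}\log^2m}\Big).
\]
\end{thm}

The logarithm comes from a balance between bias and variance. A filter of degree about $k$ divides the bias $m^{-2r}$ by $k^2$. Estimating the filter adds a random error of order $m^{-2r}e^{O(k)}\sqrt{\log(2p)/m}$, so $k$ can grow like $\log m$.

\subsection{Lower Bounds}

Condition D is vacuous unless $K$ is compatible with it. We therefore fix a centered, square-integrable reference curve $X^0$ whose eigenvalues satisfy $s^0_\ell\asymp\ell^{-2r}$. We may take $X^0$ to be Gaussian. In the next two theorems, $\Lambda_0$, $m_0$ and $c$ are positive constants depending only on $r$, $K$ and the covariance of $X^0$.

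\begin{thm}\label{lower}
Let $\Lambda\ge\Lambda_0$, $m\ge m_0$ and $1\le p_0\le\min\{p,\,m^{2r}\log^2m\}$. For every $n$ and every one-shot procedure with $m$ rows,
\begin{equation}\label{lb}
\sup_{\mathcal P}\ \PP\Big(\|\widehat\bg-\bg^*\|\ge\frac{c\sqrt{p_0}}{m^{2r}\log^2m}\Big)\ge\frac14 .
\end{equation}
If also $p\ge4p_0$, then $c\sqrt{p_0\log(p/p_0)/n}$ can be added to the threshold in \eqref{lb}.
\end{thm}

The added term is the usual lower bound for sparse regression; the new statement is \eqref{lb}. If $p\ge4p_0^2$, then $\log(p/p_0)\ge\frac12\log(2p)$. In that case the two theorems match up to constants throughout the range of Theorem \ref{upper}.

The correction in Section \ref{est} cannot be replaced by a better deterministic tuning of \eqref{sketched}.

\begin{thm}\label{pls}
Let $\Lambda\ge\Lambda_0$, $p=p_0=1$ and $m_0\le m\le cn^{1/(4r)}$. Let $\Sk$ be independent of the data, and let $\mu>0$ and $\lambda\ge0$ be nonrandom. Then the scalar part $\widehat\gamma$ of a minimizer of \eqref{sketched} satisfies
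\[
\sup_{\mathcal P}\ \PP\big(|\widehat\gamma-\gamma^*|\ge cm^{-2r}\big)\ge\tfrac34 .
\]
\end{thm}

\section{Choice of the Sketch Dimension}\label{sec4}

Put $m_n^*=(n/\log(2p))^{1/(4r)}(\log n)^{-1/r}$.

\begin{cor}\label{dim}
Fix $\Lambda\ge\Lambda_0$ and $\delta\in(0,1/4)$. Let $n\to\infty$ with $m\le n$, $\log(2p)\le n^{1/(8r+2)}$ and $p_0=o(\sqrt{n/\log(2p)})$, where $1\le p_0\le p$. The following are equivalent.
\begin{enumerate}
\item[(i)] Some one-shot procedure with $m$ rows has error $O(\sqrt{p_0\log(2p)/n})$ with probability at least $1-\delta$, uniformly over $\mathcal P$, for all large $n$.
\item[(ii)] $\liminf m/m_n^*>0$.
\end{enumerate}
\end{cor}

\begin{proof}
We have $\log m_n^*\asymp\log n$, so the two terms of \eqref{rho} have the same order at $m=m_n^*$. Also $\log(2p)=o(\sqrt{m_n^*})$. Thus (ii) implies (i) by Theorem \ref{upper}.

If $m/m_n^*\to0$ along a subsequence, choose $m'\ge m$ with $m'/m_n^*\to0$ so slowly that $m'\to\infty$ and $p_0\le(m')^{2r}\log^2m'$. A procedure with $m$ rows is also one with $m'$ rows, so Theorem \ref{lower} rules out (i).
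\end{proof}

Since $r>1/2$, the threshold $m_n^*$ is polynomially smaller than $n^{1/(2r+1)}$. For $p=1$ and $m\asymp m_n^*$, our estimator has error of order $n^{-1/2}$, while the estimators in Theorem \ref{pls} have worst-case error at least of order $n^{-1/2}\log^2n$.

\section{Conclusion}\label{sec5}

In the range of Theorem \ref{upper}, one sketch with $m$ rows costs $m^{-2r}/\log^2m$ per active coefficient. A Gaussian sketch is optimal up to constants, and choosing the sketch from $(\by,\ZZ)$ does not help. The constants in our proof are not optimized, and we make no claim of a gain at practical sample sizes. We have not treated sketches taken in several rounds or a known covariance of the curves. We have also not shown that the randomized orthogonal or subsampling sketches attain the rate.

\appendix
\section{Proofs of the Main Results}

\subsection{Proof of Theorem \ref{upper}}

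Let $P$ be the orthogonal projection of $\HK$ onto the range of $\cX^*\Sk_0^T$. Put $\cX_0=\cX P$ and $\cX_1=\cX(I-P)$, so that $\KK_i=\cX_i\cX_i^*$ for $i=0,1$.

\medskip\noindent\emph{Step 1: the remainder is small.}
Let $\hat s_j$ be the ordered eigenvalues of $\KK$, and let $l=\lfloor m/4\rfloor$. Theorems 10.5 and 10.6 of \citet{HMT}, with target rank and oversampling both equal to $l$, give
\[
\E_{\Sk_0}\|\cX_1\|_F\lesssim\Big(\sum_{j>l}\hat s_j\Big)^{1/2},\qquad
\E_{\Sk_0}\|\cX_1\|\lesssim\hat s_{l+1}^{1/2}+\Big(\frac1l\sum_{j>l}\hat s_j\Big)^{1/2}.
\]
Comparison with the projection onto the first $i$ eigenfunctions of $T$ shows that $\E\sum_{j>i}\hat s_j\le\sum_{j>i}s_j\lesssim i^{1-2r}$. Moreover $\hat s_{l+1}\le(2/l)\sum_{j>l/2}\hat s_j$. Hence $\E\|\cX_1\|\lesssim m^{-r}$ and $\E\|\cX_1\|_F\lesssim m^{1/2-r}$. Since $\sigma^2=Ck^2\rho\gtrsim Cm^{-2r}$, Markov's inequality shows that for large $C$, with probability at least $1-\delta/3$,
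\begin{equation}\label{E1}
\|\cX_1\|\le\sigma,\qquad\|\cX_1\|_F^2\le m\sigma^2 .
\end{equation}

\noindent\emph{Step 2: sampling errors.}
Put $\widetilde Z_0=\varepsilon$, $h_0=f^*$ and $u_0=(\by-\ZZ\bg^*)/\sqrt n$. For $j\ge1$, let $u_j$ be the $j$th column of $\ZZ/\sqrt n$. Then $u_j=\cX h_j+\tilde u_j$ for $0\le j\le p$, where $\sqrt n\,\tilde u_j$ is the vector of sample values of $\widetilde Z_j$.

The variables $\widetilde Z_jB$ are centered, by the definition of $h_j$ for $j\ge1$ and by independence for $j=0$. By Conditions B and C, they and the products $\widetilde Z_j\widetilde Z_{j'}$ have bounded sub-exponential norms. We use Bernstein's inequality in Hilbert space \citep{PS}: if $V_i$ are i.i.d. and centered with $\E e^{\|V_i\|/a}\le2$, then $\|n^{-1}\sum_iV_i\|\lesssim a\sqrt{t/n}$ with probability at least $1-2e^{-t}$, for $1\le t\le n$. A union bound shows that for large $C$, with probability at least $1-\delta/3$,
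\begin{equation}\label{E2}
\|\cX^*\tilde u_j\|\le\eta,\qquad|\tilde u_j^T\tilde u_{j'}-\E\widetilde Z_j\widetilde Z_{j'}|\le\eta\qquad(0\le j,j'\le p).
\end{equation}

\noindent\emph{Step 3: the corrected Gram matrix.}
Condition on the data and $\Sk_0$, and assume \eqref{E1} and \eqref{E2}. Lemma \ref{filter}, applied to the vectors $u_j/\Lambda$, gives
\[
|u_j^TMu_{j'}-\tilde u_j^T\tilde u_{j'}|\le39\Lambda^2\eta,\qquad\|\cX_1^*Qu_j\|\le5\Lambda\sigma^2 .
\]
Apply Lemma \ref{random} with $\beta=2\log(p+1)+\log(3/\delta)$. Then $2\le\beta\lesssim\sqrt m$, so $\beta\le m/(8k)$ for large $m$. By Markov's inequality and a union bound, with probability at least $1-\delta/3$,
\[
\max_{j,j'}|u_j^T(\widehat M-M)u_{j'}|\le25e\Lambda^2\eta\,k^2C_0^k\sqrt{\beta/m}.
\]
Choose $c_0=1/(5\log(4C_0))$. Then $k^2C_0^k\le m^{1/5}$, and the right side is at most $\eta$ for $m\ge m_0$. Altogether,
\begin{equation}\label{gram}
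|u_j^T\widehat Mu_{j'}-\E\widetilde Z_j\widetilde Z_{j'}|\le\lambda\qquad(0\le j,j'\le p).
\end{equation}

\noindent\emph{Step 4: conclusion.}
Since $\E\widetilde Z_j\varepsilon=0$ for $j\ge1$, the case $j'=0$ of \eqref{gram} shows that $\bg^*$ is feasible in \eqref{ds}. Hence $\Delta=\widehat\bg-\bg^*$ satisfies $\|\Delta\|_1\le2\sqrt{p_0}\|\Delta\|$ and $\|n^{-1}\ZZ^T\widehat M\ZZ\Delta\|_\infty\le2\lambda$. By Condition A and \eqref{gram},
\[
\Lambda^{-1}\|\Delta\|^2\le2\lambda\|\Delta\|_1+\lambda\|\Delta\|_1^2\le4\sqrt{p_0}\lambda\|\Delta\|+4p_0\lambda\|\Delta\|^2 .
\]
For small $c$ we have $8\Lambda p_0\lambda\le1$, and the theorem follows.\qed

\subsection{Proof of Theorem \ref{lower}}

In this proof $k=\lfloor\log_2m\rfloor$ and $L=4k+2$. Let $N=C_1m$, with $C_1$ from Lemma \ref{wishart}, and put
\[
D=2(L+1)+3N,\qquad\tau^2=\min\{s_D^0/4,\ m^{-2r}\},\qquad\nu=\tau\sqrt{p_0}\,L^{-3/2}.
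\]
Then $D\asymp m$, $\tau^2\asymp m^{-2r}$ and $L\nu^2\le1$.

\medskip\noindent\emph{Step 1: the chain.}
In $\R^{L+1}$, with basis $e_0,\dots,e_L$, put
\[
b_1=e_1-\nu e_0,\qquad b_i=e_i-e_{i-1}\quad(2\le i\le L),\qquad J=\sum_{i=1}^Lb_ib_i^T .
\]
The matrix $J$ is tridiagonal and $0\preceq J\preceq4I$. Its kernel is spanned by $(1,\nu,\dots,\nu)$.

We use two copies of the chain, so that the sign of one link can be changed continuously. Call $e_i\otimes\R^2$ the $i$th \emph{level} of $\R^{L+1}\otimes\R^2$. Let $O_\theta$ rotate each level $i>L/2$ by the angle $\theta$ and fix the other levels. Define
\[
J_\theta=O_\theta(J\otimes I_2)O_\theta^T,\qquad H_\theta=J_\theta\oplus I_N\oplus2I_N\oplus3I_N\in\R^{D\times D}.
\]
Only the blocks of $J_\theta$ that join levels $L/2$ and $L/2+1$ depend on $\theta$. Write $a_i=e_i\otimes(1,0)^T$, regarded as a coordinate vector of $\R^D$, and extend $O_\theta$ to $\R^D$ by the identity.

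Let $\bZ$ have independent uniform $\pm1$ entries. Put $v=p_0^{-1/2}(1,\dots,1,0,\dots,0)^T$, with $p_0$ nonzero entries, and $U=v^T\bZ$. Let $F\in\R^D$ have coordinate $a_0^TF=U$, and let its other coordinates be independent signs, independent of $\bZ$. Thus $\E FF^T=I$. For $\theta\in\{0,\pi\}$ and an orthogonal matrix $O$ that fixes $a_0$ and $a_L$, set
\begin{equation}\label{inst}
\xi=\tau H_\theta^{1/2}O^TF,\qquad Y=\tau L^{-1/2}a_L^TF+\varepsilon .
\end{equation}
Let $X$ be the curve built from $\xi$ in Lemma \ref{embed}.

\medskip\noindent\emph{Step 2: these distributions belong to $\mathcal P$.}
We have $\operatorname{Cov}(\xi)\preceq s_D^0I$ and $\|\xi\|^2\le s_D^0(D+U^2)$. Since $Ds_D^0\le\sum_\ell s_\ell^0$ and $U$ is sub-Gaussian, Lemma \ref{embed} gives Conditions C and D for large $\Lambda_0$.

Let $\theta=0$. The identity $e_i-\nu e_0=b_1+\dots+b_i$ shows that
\begin{equation}\label{tele}
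a_i-\nu a_0=H_0^{1/2}x_i\quad\text{with }\|x_i\|\le\sqrt L\qquad(1\le i\le L).
\end{equation}
Taking $i=L$ gives $Y=L^{-1/2}x_L^T\xi+\tau\nu L^{-1/2}U+\varepsilon$. This is model \eqref{model} with $\|f^*\|_K\le1$ and
\[
\bg^*=\bg_0:=\tau^2\sqrt{p_0}\,L^{-2}\,v .
\]

The variable $Z_j-v_jU$ is uncorrelated with $X$. Hence $\Pi_j=v_j\,g^TO^TF$, where $g$ is the projection of $a_0$ onto the range of $H_0$. Explicitly,
\[
g=-\frac{\nu}{1+L\nu^2}\sum_{i=1}^L(a_i-\nu a_0),\qquad\|g\|^2=\frac{L\nu^2}{1+L\nu^2}\le\frac12 .
\]
Thus $\E\Pi\Pi^T=\|g\|^2vv^T$ and $\E\widetilde\bZ\widetilde\bZ^T=I-\|g\|^2vv^T$, which gives Condition A. Condition B follows from \eqref{tele} and the Cauchy--Schwarz inequality:
\[
\|h_j\|_K\le\frac{\nu L^{3/2}}{\tau\sqrt{p_0}}=1,\qquad
|\Pi_j|\le\frac{L\nu^2|U|+\nu\sqrt{LD}}{\sqrt{p_0}}\le1+\tau\sqrt D\lesssim1 .
\]

For $\theta=\pi$ the same calculations hold with $O_\pi a_i$ in place of $a_i$. Since $O_\pi a_0=a_0$ and $O_\pi a_L=-a_L$, the coefficient is now $\bg^*=-\bg_0$.

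Draw $O$ from Haar measure on the orthogonal matrices fixing $a_0$ and $a_L$, independently of everything else. As $\|\bg_0\|\asymp\sqrt{p_0}\,m^{-2r}/\log^2m$, Le Cam's two-point argument gives \eqref{lb} once the two mixture laws of the observations are within total variation distance $1/2$.

\medskip\noindent\emph{Step 3: reduction to three perturbed Wishart matrices.}
Let $\FF$ be the $n\times D$ matrix of sample values of $F$. Reveal $\FF$, $\ZZ$, the noise, the reference curves and the seed. Their law does not depend on $(\theta,O)$, and they determine $\by$ and $\Sk$. By Lemma \ref{embed}, $\KK^c\Sk^T$ is a known matrix plus $\tau^2\FF OH_\theta O^T\FF^T\Sk^T$.

Conditionally on what was revealed, choose $V\in\R^{D\times(m+2)}$ with orthonormal columns, the first two being $a_0$ and $a_L$, whose span contains the columns of $\FF^T\Sk^T$. It suffices to compare the laws of $OH_\theta O^TV$.

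These laws are invariant under left multiplication by orthogonal matrices that fix $V$. An orbit of this group is determined by $V^TOH_\theta^jO^TV$ for $j=1,2$, and the conditional law on each orbit is uniform for both values of $\theta$. So only these two matrices matter. Next, $O^TV$ has the law of the Gram--Schmidt orthonormalization of $[a_0,a_L,G]$, where $G\in\R^{D\times m}$ is standard Gaussian. It therefore suffices to compare the joint laws of
\begin{equation}\label{three}
[a_0,a_L,G]^TH_\theta^j[a_0,a_L,G],\qquad j=0,1,2 .
\end{equation}

Let $\zeta$ consist of the first $2(L+1)$ rows of $G$, and write $\zeta_i\in\R^m$ for these rows. Let $\zeta_\partial$ consist of the rows at the \emph{boundary levels} $0,1,2,L-2,L-1,L$. The other three blocks of $G$ have independent Gram matrices $W_1,W_2,W_3$, each Wishart with $N$ degrees of freedom. Let $\ell_1,\ell_2,\ell_3$ be the quadratic Lagrange polynomials for the nodes $1,2,3$, and put
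\[
P_t=\ell_t(J_\theta),\qquad M_t=W_t+\zeta^TP_t\zeta\qquad(t=1,2,3).
\]
Then $G^TH_\theta^jG=\sum_tt^jM_t$ for $j\le2$. The vectors $H_\theta^ja_0$ and $H_\theta^ja_L$, $j\le2$, do not depend on $\theta$ and are supported on boundary levels. So \eqref{three} is a function of $(M_1,M_2,M_3,\zeta_\partial)$ that does not depend on $\theta$. Let $\mathsf Q_\theta$ be the law of this quadruple, now defined for all $\theta\in[0,\pi]$.

\medskip\noindent\emph{Step 4: an exact identity.}
Let $\Phi(M_1,M_2,M_3,\zeta_\partial)$ be smooth and compactly supported, with $|\Phi|\le1$. Let $\partial_t$ be the symmetric $m\times m$ matrix of differential operators with entries $\frac12(1+\delta_{\alpha\beta})\,\partial/\partial(M_t)_{\alpha\beta}$. Thus the differential of $\Phi$ in $M_t$ is $\tr(\partial_t\Phi\,dM_t)$. For a word $w=(t_1,\dots,t_j)\in\{1,2,3\}^j$, define the matrix products
\[
\partial_w=\partial_{t_1}\cdots\partial_{t_j},\qquad C_w=\dot P_{t_1}P_{t_2}\cdots P_{t_j},
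\]
where a dot denotes $d/d\theta$. Put
\[
\mathcal I_j=\sum_{|w|=j}\ \sum_{i,i'}(C_w)_{ii'}\,\E\big[\zeta_i^T(\partial_w\Phi)\zeta_{i'}\big].
\]
By the chain rule, $\frac{d}{d\theta}\E\Phi=\mathcal I_1$. We claim that
\begin{equation}\label{rec}
\mathcal I_j=2\,\mathcal I_{j+1}\qquad(1\le j\le k-1).
\end{equation}

Each $P_t$ joins levels at distance at most two, and $\dot P_t$ is supported on the levels from $L/2-1$ to $L/2+2$. So for $|w|\le k-1$, the nonzero columns of $C_w$ lie in the levels from $4$ to $L-3$. For such a column $i'$, the function $\Phi$ depends on $\zeta_{i'}$ only through $M_1,M_2,M_3$. Gaussian integration by parts in $\zeta_{i'}$ gives
\[
\E\big[\zeta_i^T(\partial_w\Phi)\zeta_{i'}\big]
=\delta_{ii'}\,\E\tr(\partial_w\Phi)+2\sum_{t,i''}(P_t)_{i'i''}\,\E\big[\zeta_i^T(\partial_w\partial_t\Phi)\zeta_{i''}\big].
\]
Therefore
\[
\mathcal I_j=\sum_{|w|=j}\tr(C_w)\,\E\tr(\partial_w\Phi)+2\,\mathcal I_{j+1}.
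\]
Partial derivatives commute, so $\tr(\partial_w\Phi)$ is unchanged by a cyclic shift of $w$. The sum of $\tr(C_w)$ over the $j$ cyclic shifts is $\frac{d}{d\theta}\tr(P_{t_1}\cdots P_{t_j})$. This derivative is zero, because changing $\theta$ conjugates all three matrices $P_t$ by the same orthogonal matrix. The trace terms cancel, which proves \eqref{rec}.

\medskip\noindent\emph{Step 5: the total variation distance.}
Let $f$ be the joint density of $(W_1,W_2,W_3)$. Given $\zeta$, integration by parts moves $\partial_w$ from $\Phi$ onto $f$. For $|w|=k$, Lemma \ref{wishart} then gives
\[
\big\|\E[\partial_w\Phi\mid\zeta]\big\|\le\int\|\partial_wf\|\le72^{-k}.
\]
On $[0,4]$ we have $|\ell_t|\le3$. Hence $\|P_t\|\le3$, $\|\dot P_t\|\le6$ and $\|C_w\|\le2\cdot3^k$. For any matrix $A$ we have $|\sum_{i,i'}(C_w)_{ii'}\zeta_i^TA\zeta_{i'}|\le\|C_w\|\|A\|\|\zeta\|_F^2$, and $\E\|\zeta\|_F^2=2(L+1)m$. There are $3^k$ words, so \eqref{rec} yields
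\[
\Big|\frac{d}{d\theta}\E\Phi\Big|=2^{k-1}|\mathcal I_k|\le2(L+1)m\,(18/72)^k\le\frac{8(L+1)}m .
\]
Integrating over $\theta$ and taking the supremum over $\Phi$ gives
\[
\operatorname{TV}(\mathsf Q_0,\mathsf Q_\pi)\le\frac{4\pi(L+1)}m .
\]
This is at most $1/2$ for $m\ge m_0$, and \eqref{lb} follows.

\medskip\noindent\emph{Step 6: the sampling term.}
Take $X=X^0$ and $f^*=0$, and let $\bZ$ consist of independent signs, independent of $X$. The Kullback--Leibler divergence between the full samples under $\bg$ and $\bg'$ is $n\|\bg-\bg'\|^2/2$. For $p\ge4p_0$ there is a set of binary vectors of weight $p_0$, with pairwise Hamming distances at least $p_0/2$ and log-cardinality $\gtrsim p_0\log(p/p_0)$ \citep[Lemma 4.10]{Mas}. Scale these vectors by a small multiple of $\sqrt{\log(p/p_0)/n}$. Birg\'e's form of Fano's inequality \citep[Corollary 2.18]{Mas} then gives an error $\gtrsim\sqrt{p_0\log(p/p_0)/n}$ with probability at least $1/4$. The larger of the two lower bounds is at least half their sum.\qed

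\subsection{Proof of Theorem \ref{pls}}

An $n\times D$ matrix $\FF$ of independent signs with $D\le n$ satisfies $\E\|\FF\|^2\le C_2n$, for an absolute constant $C_2$. Take $D=\lceil20C_2\rceil m$, which is at most $n$ for small $c$. Let $F\in\R^D$ consist of independent signs, put $\tau^2=\min\{s_D^0,1\}\asymp m^{-2r}$, and build $X$ from $\xi=\tau F$ by Lemma \ref{embed}. For an index $j\le D$ and a further independent sign $\widetilde Z$, set
\[
Z=\widetilde Z+\tau F_j,\qquad Y=\tau F_j-Z+\varepsilon .
\]
This distribution lies in $\mathcal P$ and has $\gamma^*=-1$.

Minimizing \eqref{sketched} over $\boldsymbol\alpha$ leaves the criterion $n^{-1}(\by-\ZZ\gamma)^TA(\by-\ZZ\gamma)+\lambda|\gamma|$. Here
\[
A=\mu^2\big(\KK\Sk^T(\Sk\KK\Sk^T)^+\Sk\KK+\mu^2I\big)^{-1}
\]
depends only on the curves and $\Sk$. It satisfies $0\prec A\preceq I$ and $\operatorname{rank}(I-A)\le m$. So the columns $\mathbf F_j$ of $\FF$ obey $\sum_j\mathbf F_j^T(I-A)\mathbf F_j\le m\|\FF\|^2$. Choose $j$ with $\E\,\mathbf F_j^T(I-A)\mathbf F_j\le n/20$. Then $\mathbf F_j^TA\mathbf F_j\ge n/2$ with probability at least $0.9$.

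The minimizer $\tilde\gamma$ for $\lambda=0$ satisfies
\[
\tilde\gamma-\gamma^*=\frac{n^{-1}\ZZ^TA(\tau\mathbf F_j+\boldsymbol\varepsilon)}{n^{-1}\ZZ^TA\ZZ}.
\]
The denominator is at most $4$, and it is positive since $\tau<1$ for large $m$. The numerator is $\tau^2\mathbf F_j^TA\mathbf F_j/n$ plus a term with second moment at most $5/n$. For small $c$, that term is at most $\tau^2/4$ in absolute value with probability at least $0.9$. Hence $\tilde\gamma-\gamma^*\ge\tau^2/16$ with probability at least $0.8$. Finally, $\widehat\gamma$ lies between $\tilde\gamma$ and $0$, so $\widehat\gamma-\gamma^*\ge\min\{\tilde\gamma-\gamma^*,1\}$.\qed

\section{Technical Lemmas}

\subsection{Lemmas for the Upper Bound}

\begin{lem}\label{poly}
Put $q(t)=1-t\psi(t)$. On $[0,1]$,
\[
0\le q\le1,\qquad tq(t)\le2/k^2,\qquad0\le\psi\le k^2,\qquad\sqrt t\,\psi(t)\le k .
\]
Moreover $\sum_j|\psi_j|\le36^k$.
\end{lem}

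\begin{proof}
The definition of $q_0$ gives $0\le q_0\le1$ and $tq_0(t)\le k^{-2}$. With $t=\sin^2\phi$,
\[
1-q_0(t)=\frac2{k^2}\sum_{i,j=1}^k\sin^2((i-j)\phi)\le\frac{2t}{k^2}\sum_{i,j=1}^k(i-j)^2\le k^2t .
\]
The pointwise bounds follow from $q=2q_0-q_0^2$ and $t\psi(t)\le\min\{1,k^2t\}$.

We also have $q_0(t)=(1-T_k(1-2t))/(2k^2t)$, where $T_k$ is the Chebyshev polynomial. The coefficients of $T_k(1-2t)$ alternate in sign, so their absolute values sum to $T_k(3)\le6^k$. The same bound holds for $1-q_0$, and the last claim follows.
\end{proof}

\begin{lem}\label{filter}
Suppose that $\|\cX_1\|\le\sigma$. Let $u=\cX h+\tilde u$ with $\|h\|\le1$ and $\|\cX^*\tilde u\|\le\eta$, and let $u'=\cX h'+\tilde u'$ satisfy the same conditions. Then
\[
|u^TMu'-\tilde u^T\tilde u'|\le39\eta,\qquad\|\cX_1^*Qu\|\le5\sigma^2 .
\]
\end{lem}

\begin{proof}
Put $V=Q^{1/2}\cX_1/\sigma$, so that $\|V\|\le1$. Then $M=Q^{1/2}AQ^{1/2}$, where
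\[
A=q(VV^*)=I-V\psi(V^*V)V^* .
\]
Let $\bar h=h-\cX_0^*\tilde u/\eta$, which has norm at most $2$. Since $Q^{-1}=I+\KK_0/\eta$, we have $u=Q^{-1}\tilde u+\cX\bar h$. Thus
\[
Q^{1/2}u=w+x+\sigma V\bar h,\qquad w=Q^{-1/2}\tilde u,\quad x=Q^{1/2}\cX_0\bar h .
\]
Define $w',x',\bar h'$ in the same way. The assumptions and the bound $\|Q^{1/2}\cX_0\|\le\sqrt\eta$ give
\[
|w^Tw'-\tilde u^T\tilde u'|\le\eta,\qquad|x^Tw'|\le2\eta,\qquad\|x\|\le2\sqrt\eta,\qquad\|V^*w\|\le\sqrt\eta/k .
\]
By Lemma \ref{poly}, $|w^T(I-A)w'|\le\eta$ and $\|(I-A)w'\|\le\sqrt\eta$. Using also $V^*A=q(V^*V)V^*$, we obtain
\begin{gather*}
|w^TAw'-\tilde u^T\tilde u'|\le2\eta,\qquad|x^TAw'|\le4\eta,\qquad|\sigma(V\bar h)^TAw'|\le2\eta,\\
\|A^{1/2}(x+\sigma V\bar h)\|\le(2+2\sqrt2)\sqrt\eta\le5\sqrt\eta .
\end{gather*}
The same bounds hold with primed and unprimed vectors exchanged. Expanding $u^TMu'$ gives a total error of at most $(2+6+6+25)\eta$. Finally,
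\[
\|\cX_1^*Qu\|=\sigma\|V^*Q^{1/2}u\|\le\sigma(\sqrt\eta/k+2\sqrt\eta+2\sigma)\le5\sigma^2 .\qedhere
\]
\end{proof}

\begin{lem}\label{weights}
The numbers in \eqref{omega} satisfy $|\omega_i|\le8/d$. Every polynomial $g$ of degree at most $d$ in the entries of a matrix satisfies $\E g(\widehat I)=g(I)$.
\end{lem}

\begin{proof}
For complex $t$ with $|t|\le d/8$, the left side of \eqref{omega} differs from $e^t$ by at most
\[
e^{|t|}\frac{|t|^{d+1}}{(d+1)!}\le e^{d/8}(e/8)^{d+1}<e^{-d/8}\le|e^t| .
\]
So it has no zero in this disc, which proves the first claim.

The logarithm of \eqref{omega} is $t+O(t^{d+1})$. Hence $\sum_i\omega_i=1$ and $\sum_i\omega_i^l=0$ for $2\le l\le d$. The matrices $G_i^TG_i/b$ are i.i.d. with mean $I$. Each joint cumulant of order $l$ of the entries of $\widehat I$ is therefore $\sum_i\omega_i^l$ times the corresponding cumulant of $G_1^TG_1/b$. So $\widehat I$ has the same cumulants as the constant matrix $I$ up to order $d$, and hence the same moments.
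\end{proof}

\begin{lem}\label{random}
There is an absolute constant $C_0\ge1$ with the following property. Condition on the data and $\Sk_0$, and assume \eqref{E1}. For fixed $u,u'\in\R^n$ and $2\le\beta\le m/(8k)$,
\[
\big\|u^T(\widehat M-M)u'\big\|_{L^\beta}\le C_0^k\sqrt{\beta/m}\ \sigma^{-2}\|\cX_1^*Qu\|\,\|\cX_1^*Qu'\| .
\]
\end{lem}

\begin{proof}
Put $a=\cX_1^*Qu/\sigma$, $a'=\cX_1^*Qu'/\sigma$ and $\Omega=\cX_1^*\widehat Q\cX_1/\sigma^2$. Then
\[
u^T\widehat Mu'=u^TQu'-g,\qquad g=\operatorname{Re}\langle a,\psi(\Omega)a'\rangle .
\]
The operator $\psi(\Omega)$ is a polynomial of degree at most $4k=d$ in $\widehat I$, and $\widehat Q=Q$ when $\widehat I=I$. By Lemma \ref{weights}, $\E\,u^T\widehat Mu'=u^TMu'$.

Stack $G_1,\dots,G_d$ into a matrix $G$ with $db\ge m/4$ rows. Then $\widehat I=G^T\Upsilon G$, where $\Upsilon$ is diagonal and $\|\Upsilon\|\le32/m$. With $\Xi_1=G\cX_1/\sigma$ and $\Xi_2=G(I-Q)^{1/2}$,
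\[
\Omega=\Xi_1^*\Upsilon\Xi_1-\Xi_1^*\Upsilon\Xi_2\Xi_2^*\Upsilon\Xi_1 .
\]
Both $\cX_1/\sigma$ and $(I-Q)^{1/2}$ have operator norm at most $1$ and Hilbert--Schmidt norm at most $\sqrt m$. So each $\|\Xi_i\|$ is a $1$-Lipschitz function of $G$ with mean at most $2\sqrt m$ \citep[Proposition 10.1]{HMT}. By Gaussian concentration,
\[
\varrho=\max\{1,\ \|\Xi_1\|/\sqrt m,\ \|\Xi_2\|/\sqrt m\}
\]
has $L^m$ norm bounded by an absolute constant.

We have $\|\Omega\|\lesssim\varrho^4$. The derivative of $\Omega$ in $G$, along any direction of unit Hilbert--Schmidt norm, has operator norm $\lesssim\varrho^3/\sqrt m$. The coefficient bound in Lemma \ref{poly} now gives
\[
\|\nabla_Gg\|_F\le(C'\varrho)^{8k}\|a\|\|a'\|/\sqrt m
\]
with $C'$ absolute. The claim follows from $8k\beta\le m$ and the Gaussian inequality $\|g-\E g\|_{L^\beta}\lesssim\sqrt\beta\,\big\|\|\nabla g\|_F\big\|_{L^\beta}$ \citep[Theorem 2.2]{Pis}.
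\end{proof}

\subsection{Lemmas for the Lower Bounds}

\begin{lem}\label{embed}
Let $(s_\ell^0,\varphi_\ell)$ be the eigenpairs of $T$ for the curve $X^0$, with $\varphi_\ell$ orthonormal in $\HK$. Let $\xi\in\R^D$ be centered and independent of $X^0$, with $\operatorname{Cov}(\xi)\preceq s_D^0I$. There is a centered square-integrable curve $X$ with
\[
L_KX=B^\circ+\sum_{j=1}^D\xi_j\varphi_{D+j},
\]
where $B^\circ$ is the component of $L_KX^0$ orthogonal to $\varphi_{D+1},\dots,\varphi_{2D}$. Its eigenvalues satisfy $s^0_{2\ell}\le s_\ell\le s^0_{\lceil\ell/2\rceil}$.
\end{lem}

\begin{proof}
Let $\chi_\ell=\E[\langle X^0,\varphi_\ell\rangle_{\mathcal L_2}X^0]/s_\ell^0$, so that $L_K\chi_\ell=\varphi_\ell$. Take
\[
X=X^0+\sum_{j=1}^D\big(\xi_j-\langle X^0,\varphi_{D+j}\rangle_{\mathcal L_2}\big)\chi_{D+j}.
\]
The spectrum of $T$ changes only in that $s^0_{D+1},\dots,s^0_{2D}$ are replaced by the eigenvalues of $\operatorname{Cov}(\xi)$, which lie in $[0,s_D^0]$. The bounds follow by reordering.
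\end{proof}

\begin{lem}\label{wishart}
There is an absolute integer $C_1$ with the following property. Let $N=C_1m$, and let $f$ be the joint density of three independent $m\times m$ standard Wishart matrices with $N$ degrees of freedom. If $k\ge1$ and $2^k\le m$, then $f$ is $k$ times continuously differentiable, and
\[
\int\|\partial_wf\|\le72^{-k}\qquad\text{for every }w\in\{1,2,3\}^k .
\]
\end{lem}

\begin{proof}
Put $\epsilon=1/864$ and $a=(N-m-1)/2$, and take $C_1$ so large that $a\ge2m/\epsilon^2$. On positive definite matrices, $f$ is proportional to $\prod_t\det(W_t)^ae^{-\tr W_t/2}$. As $a>k$, its derivatives up to order $k$ vanish at the boundary. This gives the smoothness.

Put $R_t=aW_t^{-1}$ and $A_t=R_t-I/2$. With $E_{\alpha\beta}$ denoting the matrix units,
\begin{equation}\label{dA}
\partial_tf=A_tf,\qquad(\partial_t)_{\alpha\beta}A_t=-\frac1{2a}R_t(E_{\alpha\beta}+E_{\beta\alpha})R_t .
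\end{equation}
Write $\partial_wf=\Psi_wf$. Then $\Psi_\emptyset=I$ and
\[
\Psi_{(t,w)}=A_t\Psi_w+\partial_t\Psi_w,\qquad(\partial_t\Psi)_{\alpha\gamma}=\sum_\beta(\partial_t)_{\alpha\beta}\Psi_{\beta\gamma}.
\]

Let $\ntr=\tr/m$. A \emph{monomial} is an expression $u\prod_i\ntr(v_i)$, where $u$ and the $v_i$ are words in $A_1,A_2,A_3$. Its degree is $|u|+\sum_i|v_i|$, and its weight is $(2\epsilon)^{|u|}\epsilon^{\sum_i|v_i|}$. The weight of a formal linear combination is the sum of the weights of its monomials times the absolute values of their coefficients. Inserting a factor $R_t=A_t+I/2$ does not increase the weight, since $2\epsilon+1/2\le1$.

Apply $\partial_t$ to a monomial of degree at most $k$. By \eqref{dA}, each occurrence of $A_t$ contributes as follows.
\begin{itemize}
\item If $u=u_1A_tu_2$, then $u$ is replaced by
\[
-\frac m{2a}\,\ntr(u_1R_t)\,R_tu_2-\frac1{2a}R_tu_1^TR_tu_2 .
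\]
Relative to the original monomial, these terms have weights at most $2^{-|u_1|}m/(4a\epsilon)$ and $1/(4a\epsilon)$.
\item If $\tr v_i=\tr(A_tv')$ after a cyclic shift, then $u\,\ntr(v_i)$ is replaced by
\[
-\frac1{2am}R_t(v'+v'^T)R_t\,u .
\]
The relative weight is at most $2^{|v'|}/(am\epsilon)\le1/(a\epsilon)$, because $2^k\le m$.
\end{itemize}
The weights containing $2^{-|u_1|}$ sum to at most $m/(2a\epsilon)$. There are at most $k\le m$ other terms. Thus $\partial_t$ multiplies the weight by at most $3m/(2a\epsilon)\le\epsilon$, and it raises the degree by at most one. Multiplication by $A_t$ multiplies the weight by $2\epsilon$.

By induction, for $|w|=k$ the matrix $\Psi_w$ is a combination of monomials of degree at most $k$, with total weight at most $(3\epsilon)^k$. Let $x=\max_t\|A_t\|$. A monomial of degree $j$ has norm at most $x^j$ and weight at least $\epsilon^j$. Therefore
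\begin{equation}\label{Psi}
\|\Psi_w\|\le3^k\max\{\epsilon,x\}^k .
\end{equation}

It remains to bound the moments of $A_t=\frac12W_t^{-1}\big((N-m-1)I-W_t\big)$. We use two standard tail bounds. The square roots of the eigenvalues of $W_t$ lie within $\sqrt m+y$ of $\sqrt N$ with probability at least $1-2e^{-y^2/2}$ \citep[Theorem II.13]{DS}. For $y\ge1$,
\[
\PP\Big(\|W_t^{-1}\|^{1/2}\ge\frac{e\sqrt N}{N-m+1}\,y\Big)\le y^{-(N-m+1)}
\]
\citep[Proposition 10.4]{HMT}. Since $k\le m$ and $N\ge10m$, the $L^{2k}$ norms of $\|W_t-NI\|$ and $\|W_t^{-1}\|$ are $O(\sqrt{Nm})$ and $O(1/N)$, with absolute constants. By the Cauchy--Schwarz inequality, $(\E\|A_t\|^k)^{1/k}\lesssim\sqrt{m/N}$, which is at most $\epsilon$ for large $C_1$. Now \eqref{Psi} gives
\[
\int\|\partial_wf\|=\E\|\Psi_w\|\le4(3\epsilon)^k\le(12\epsilon)^k=72^{-k}.\qedhere
\]
\end{proof}

\end{document}
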